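# Differentially Private Gradient Flows without Added Noise, based on the Log-Concavity of Smoothed Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient flow generates synthetic data by moving particles toward a dataset under a drift and a Wiener process. Existing privacy guarantees for such flows perturb the data or pay for every step. We show that neither is needed at equilibrium. This holds for every bounded squared kernel distance and, above an explicit smoothing level, for the Gaussian-smoothed sliced Wasserstein distance. With $n$ records, the equilibrium is private at an inverse temperature of order $(n\varepsilon)^2$, where the exponential mechanism certifies only $n\varepsilon$. One can therefore release $n\varepsilon$ particles with error $\widetilde O((n\varepsilon)^{-1/2})$, using no randomness other than the flow's own. For the sliced 1-Wasserstein distance, this is the best exponent valid in all dimensions. We also prove that resampling one particle at a time reaches the equilibrium in a nearly linear number of steps. These results rest on a theorem of independent interest: in any dimension, a sum of $N$ independent bounded random vectors becomes log-concave after adding Gaussian noise of variance $O(\log N)$. The order $\log N$ is sharp.

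## 1 Introduction

Differential privacy (DP) is the standard requirement for generative models trained on sensitive records. One way to train such a model is to follow the gradient flow of

$$F_\nu(\mu)+\lambda\,\mathrm{KL}(\mu\|\pi),\tag{1}$$

where $\nu$ is the empirical measure of the $n$ records, $F_\nu$ is a cost, and $\pi$ is a public reference measure. The flow is simulated by $N$ particles, on which the entropy acts as a Wiener process.

Sebag et al. (2025) introduced this approach to private generation, with the Gaussian-smoothed sliced Wasserstein distance as the cost. They obtain privacy by adding Gaussian noise to the projected records. They also observe that the Wiener process should help, but their analysis credits it only with a factor in $\delta$. The budget grows with the number of projections used, and the distance from the output to the data is not bounded.

The obstacle to a better analysis is non-convexity. The particles $x=(x_1,\dots,x_N)$, with empirical measure $\mu_x$, converge in law to

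$$P_\nu(\mathrm dx)\propto\exp\big(-\beta F_\nu(\mu_x)\big)\,\pi^{\otimes N}(\mathrm dx),\qquad \beta=N/\lambda.\tag{2}$$

One record changes the cost by $O(1/n)$, so the exponential mechanism certifies privacy for $\beta\lesssim n\varepsilon$. Strongly convex energies allow $\beta$ of order $(n\varepsilon)^2$. However, $F_\nu(\mu_x)$ is not convex in the positions, and its minimizers come in families of up to $N!$ permutations. This raises the following question:

*Is the flow's own Wiener process enough to make its output private and accurate?*

We show that it is. Although the positions do not follow a log-concave law, the cost depends on them only through a sum of $N$ small terms. We prove that such a sum is log-concave at a resolution only $\sqrt{\log N}$ times coarser than one term, in any dimension and for any laws of the terms (Theorem 1).

For every squared kernel distance, (2) then has the same concentrated-DP guarantee as the Gaussian mechanism with variance $1/\beta$, including the constant (Theorem 2). We extend the guarantee, up to constants, to the smoothed sliced Wasserstein cost computed on the unperturbed records (Theorem 3). Finally, we prove that entropy factorizes over the particles up to a factor of 2. This gives fast mixing, and a privacy guarantee that does not deteriorate with the running time (Theorem 4).

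**Notations.** Unless stated otherwise, $\Omega$ is the closed unit ball of $\mathbb R^d$, $\pi$ is uniform on $\Omega$, and $\mathrm d\theta$ is the uniform probability measure on $\mathbb S^{d-1}$. We write $\mu_\theta$ for the law of $\langle\theta,x\rangle$ under $\mu$, and $\gamma_\sigma=\mathcal N(0,\sigma^2)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive absolute constants whose values may change. Hilbert spaces are real and separable. Throughout, $0<\varepsilon\le1$ and $0<\delta<1$.

## 2 Background and Related Work

### 2.1 Sliced and Kernel Distances

The sliced 1-Wasserstein distance is $\mathcal{SW}_1(\mu,\nu)=\int\mathcal W_1(\mu_\theta,\nu_\theta)\,\mathrm d\theta$. The cost used by Sebag et al. is built on the smoothed distance of Rakotomamonjy and Ralaivola (2021):

$$F_\nu(\mu)=\tfrac12\,\mathcal G_\sigma\mathcal{SW}_2^2(\mu,\nu)=\tfrac12\int\mathcal W_2^2(\mu_\theta*\gamma_\sigma,\ \nu_\theta*\gamma_\sigma)\,\mathrm d\theta.\tag{3}$$

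In this paper the convolutions are exact, so (3) is a deterministic function of the data.

A *kernel cost* on an arbitrary domain $\Omega$ has the form

$$F_\nu(\mu)=\tfrac12\|\psi(\mu)-\psi(\nu)\|^2,\qquad\psi(\mu)=\int\psi\,\mathrm d\mu,\tag{4}$$

where $\psi$ is a measurable map into a Hilbert space whose range has diameter at most $\Delta$. This covers the maximum mean discrepancy of any bounded kernel, and the mean squared error on any family of bounded linear queries.

It also covers the *sliced Cramér cost*, for which $\psi(x)(\theta,t)=\mathbf 1\{\langle\theta,x\rangle\le t\}$ in $L^2(\mathbb S^{d-1}\times[-1,1])$. In that case $\|\psi(x)-\psi(x')\|^2\le\|x-x'\|/\sqrt d$, and we take $\Delta^2=2/\sqrt d$.

### 2.2 Particle Gradient Flows

Sliced Wasserstein flows were brought to generative modeling by Liutkus et al. (2019). The particle system associated with (1) is

$$\mathrm dX^i_t=-N\nabla_{x_i}F_\nu(\mu_{X_t})\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dW^i_t,\qquad i=1,\dots,N,\tag{5}$$

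with reflection at the boundary of $\Omega$. It is the diffusion that is reversible for $P_\nu$ and has Dirichlet form $\lambda\int\|\nabla f\|^2\,\mathrm dP_\nu$.

For the cost (3), the drift at $x_i$ equals $\int\mathbb E[T_\theta(Z)-Z]\,\theta\,\mathrm d\theta$. Here $Z\sim\mathcal N(\langle\theta,x_i\rangle,\sigma^2)$, and $T_\theta$ is the monotone map from the smoothed slice of $\mu_x$ to that of $\nu$. Since $|T_\theta(t)-t|\le2$, the drift has norm at most 2.

Equation (5) is a mean-field Langevin dynamics with a cost that is convex in $\mu$. Chewi et al. (2024) and Wang (2024) prove log-Sobolev inequalities for such systems, uniformly in $N$. Their constants are in general exponential in $1/\lambda$, whereas we need $\lambda$ to be nearly as small as $1/N$. Gu et al. (2025) use mean-field Langevin dynamics for private generation, with the accounting of noisy gradient descent.

### 2.3 Differential Privacy

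Two datasets are adjacent if one record is replaced.

**Definition 1.** A mechanism $\nu\mapsto P_\nu$ is $(\varepsilon,\delta)$-DP if $P_\nu(A)\le e^\varepsilon P_{\nu'}(A)+\delta$ for all adjacent datasets and all events $A$. It is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(P_\nu\|P_{\nu'})\le\alpha\rho$ for all adjacent datasets and all $\alpha>1$.

A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016).

The law (2) is an exponential mechanism (McSherry and Talwar, 2007). It is close to the small-database mechanism of Blum et al. (2013), whose error bound has order $n^{-1/3}$ and which enumerates all synthetic datasets. Wang et al. (2015) advocated using the randomness of posterior sampling for privacy. Guarantees of Gaussian type for Gibbs laws (Gopi et al., 2022) and for long runs of noisy gradient descent (Altschuler and Talwar, 2022) assume convex losses. Boedihardjo et al. (2022) generate synthetic data without adding noise. Their guarantee is pure DP, for at most $O(\sqrt n)$ samples.

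Among mechanisms that do add noise, that of Rosenblatt et al. (2026) has $\mathcal{SW}_1$ error $\widetilde O((n\varepsilon)^{-1/2})$ in every dimension. Ding et al. (2026) show that the minimax exponent for fixed $d\ge2$ is $(d+1)/(2d)$. Hence no exponent larger than $1/2$ is valid in all dimensions.

### 2.4 Log-Concavity and Spin Systems

A vector supported in a set of diameter $\Delta$ becomes log-concave after adding Gaussian noise of variance $\Delta^2/4$. Applied term by term, this requires variance $N\Delta^2/4$ for a sum of $N$ vectors. Our improvement can be read as a version for measures of the Shapley–Folkman theorem (Starr, 1969).

The proof studies an Ising model whose interaction is negative semidefinite with a small diagonal. The spectral condition of Eldan et al. (2022) does not apply, because the negative eigenvalues may be large. Mikulincer and Sohn (2025) treat one large negative eigenvalue, and Kondratiev et al. (2013) treat a special class of repulsive potentials. Random signings with subgaussian vector sums are constructed by Bansal et al. (2018) and Alweiss et al. (2021). Here we need the Gibbs law itself to have that property.

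We borrow four techniques: duplicated variables (Ginibre, 1970), the Gaussian Fourier representation of positive definite interactions (as in Fröhlich and Park, 1978), covering by perceptron updates (Zhang, 2002), and entropic independence (Anari et al., 2022). The new step controls the negative part of the Fourier integral without any dependence on the dimension.

## 3 Differentially Private Flows without Added Noise

Section 3.1 states the log-concavity theorem, Section 3.2 derives privacy and accuracy at equilibrium, and Section 3.3 treats finite running times. Proofs that are sketched or omitted here are given in full in the appendices.

### 3.1 Log-Concavity of Smoothed Sums

**Theorem 1.** *Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^D$, each supported in a set of diameter at most $\Delta>0$. Let $G$ be an independent standard Gaussian vector. If*

$$s^2\ge50\,\Delta^2\log(2N),$$

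*then $X_1+\dots+X_N+sG$ has a log-concave density.*

*Conversely, for all large odd $N$, the conclusion fails for fair Bernoulli variables whenever $0<s^2\le(\log N)/(4\pi^2)$.*

We prove the first assertion in the following stronger form.

**Proposition 1.** *Let $\pi_1,\dots,\pi_N$ be probability measures. Let $\psi_1,\dots,\psi_N$ be measurable maps into a Hilbert space, each with range of diameter at most $\Delta$, and put $S(x)=\sum_i\psi_i(x_i)$. For a vector $y$ and $s^2\ge50\Delta^2\log(2N)$, define*

$$P(\mathrm dx)\propto\exp\Big(-\frac{\|S(x)-y\|^2}{2s^2}\Big)\prod_i\pi_i(\mathrm dx_i).\tag{6}$$

*Then, for all vectors $u$ and all bounded measurable functions $h_i$,*

$$\operatorname{Var}_P\langle u,S\rangle\le s^2\|u\|^2,\tag{7}$$

$$\operatorname{Var}_P\Big(\sum_ih_i(x_i)\Big)\le\kappa\sum_i\operatorname{Var}_P h_i(x_i),\qquad\kappa=1+\frac1{10\log(2N)}.\tag{8}$$

*Proof sketch.* **(1)** Take two independent samples of $P$ and condition on the $N$ unordered pairs of particles. What remains is one sign per pair, with a law of the form $\exp(-\frac12\|\sum_iz_iv_i\|^2)$. Neither $y$ nor the $\pi_i$ appear in it.

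**(2)** The partition function of these signs is the Gaussian integral of $\prod_i\cos\langle v_i,\xi\rangle$. If this product were nonnegative, (7) would follow at once.

**(3)** Cover the region where the product can be negative by cells, indexed by sequences of perceptron updates. The Prékopa–Leindler inequality compares each cell with the central one, where all cosines are positive. There are $(CN)^k$ cells with $k$ updates, and each has relative weight at most $2e^{-cks^2/\Delta^2}$. ∎

### 3.2 Privacy Guarantee

#### 3.2.1 Privacy guarantee for kernel costs

**Theorem 2.** *Consider a kernel cost (4), on any domain and with any public reference measure $\pi$. If $\lambda N\ge50\Delta^2\log(2N)$, then releasing $x\sim P_\nu$ is $\rho$-zCDP with*

$$\rho=\frac{N\Delta^2}{2\lambda n^2}.$$

This is the parameter of the Gaussian mechanism that adds noise of variance $1/\beta$ to $\psi(\nu)$.

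*Proof.* The law (2) is (6) with $s^2=\lambda N$ and $y=N\psi(\nu)$. As $y$ varies, these laws form an exponential family with log-partition function

$$A(y)=\log\int \exp\Big(\frac{\langle y,S\rangle}{s^2}-\frac{\|S\|^2}{2s^2}\Big)\,\mathrm d\pi^{\otimes N}.$$

By (7), the second derivative of $A$ in any unit direction is at most $s^{-2}$, at every $y$. Hence, with $y'=N\psi(\nu')$,

$$D_\alpha(P_\nu\|P_{\nu'})=\frac{A(\alpha y+(1-\alpha)y')-\alpha A(y)-(1-\alpha)A(y')}{\alpha-1}\le\frac{\alpha\|y-y'\|^2}{2s^2}.$$

For adjacent datasets, $\|y-y'\|\le N\Delta/n$. ∎

**Corollary 1.** *Let $N=\lfloor n\varepsilon\rfloor\ge1$, $\ell=\log(2N/\delta)$ and $\lambda=50\Delta^2\ell/N$. For a kernel cost, releasing $x\sim P_\nu$ is $(\varepsilon,\delta)$-DP. Moreover:*

1. *For the sliced Cramér cost, $\ \mathbb E\,\mathcal{SW}_1(\mu_x,\nu)\le C\ell^{5/4}/\sqrt{n\varepsilon}$.*
2. *On a finite domain with uniform $\pi$, $\ \mathbb E\|\psi(\mu_x)-\psi(\nu)\|^2\le\Delta^2(1+100\,\ell\log|\Omega|)/N$.*

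Up to logarithms, the first bound matches that of Rosenblatt et al. (2026). The second matches the general bound for the projection mechanism of Nikolov et al. (2013).

#### 3.2.2 Privacy guarantee for the smoothed sliced Wasserstein cost

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Consider the cost (3), and suppose that*

$$\sigma^2\ge\min\Big\{1,\frac{6\log(4dnN)}d\Big\},\qquad\frac{C_0\log(2N/\delta)}{\lambda d}\le N\le\frac{\lambda d\,(n\varepsilon)^2}{C_0\log(2/\delta)}.\tag{9}$$

*Then releasing $x\sim P_\nu$ is $(\varepsilon,\delta)$-DP, and*

$$\mathbb E\,\mathcal G_\sigma\mathcal{SW}_2^2(\mu_x,\nu)\le\frac CN+2\lambda d\log N.\tag{10}$$

*In particular, $N=\lfloor n\varepsilon\rfloor\ge1$ and $\lambda=C_0\log(2N/\delta)/(dN)$ satisfy the second condition in (9), and give*

$$\mathbb E\,\mathcal G_\sigma\mathcal{SW}_2(\mu_x,\nu)\le\frac{C\log(2n\varepsilon/\delta)}{\sqrt{n\varepsilon}}.$$

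*Proof sketch.* After duplication, the two empirical measures are $\bar\mu+m$ and $\bar\mu-m$, so the odd terms of their total energy cancel. The quadratic term gives the sign model of Proposition 1. Outside a negligible set of directions, the smoothed slices are log-concave, and this makes the quartic remainder nonnegative. Its mean is small. The true sign law is therefore at most a small multiple of the quadratic one, and the concentration bounds for the latter apply to the privacy loss. ∎

For comparison, the Gaussian mechanism on a single batch of $N_\theta$ projections of the records needs $\sigma^2$ of order $N_\theta\log(1/\delta)/(d\varepsilon^2)$. In Theorem 3 all directions are used at all times, and $\sigma$ does not grow as $\varepsilon$ decreases. Sliced distances on the unit ball are at most $2/\sqrt d$, so our accuracy bounds are informative once $n\varepsilon$ exceeds $d$ by logarithmic factors.

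#### 3.2.3 On the role of smoothing

In Theorem 3 the smoothing adds no randomness. It is still necessary, because the unsmoothed cost pulls a particle toward an isolated record.

**Proposition 2.** *Fix $d$ and $\varepsilon$, and take $\sigma=0$ in (3). Let $n\to\infty$ with $N=\lfloor n\varepsilon\rfloor$ and $\lambda\log N\to0$. There are adjacent datasets whose laws (2) have total variation distance tending to 1.*

### 3.3 Convergence and Private Algorithms

Besides the diffusion (5), we consider a scheme in which the particles jump.

> **Algorithm 1: Particle resampling.**
> 1. Draw $x_1,\dots,x_N$ independently from $\pi$.
> 2. Repeat $K$ times: choose $i$ uniformly, and redraw $x_i$ from the law proportional to $\exp(-\beta F_\nu(\mu_x))\,\pi(\mathrm dx_i)$, keeping the other particles fixed.
> 3. Output $x$.

**Theorem 4.** *Assume the hypotheses of Theorem 2 or of Theorem 3. Then every law $P'$ for which $\log(\mathrm dP'/\mathrm dP_\nu)$ is bounded satisfies*

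$$\mathrm{KL}(P'\|P_\nu)\le2\sum_{i=1}^N\mathbb E_{P'}\,\mathrm{KL}\big(P'(\cdot\mid x_{-i})\,\big\|\,P_\nu(\cdot\mid x_{-i})\big).\tag{11}$$

*Put $H=1+\beta\sup_{\mu,\nu}F_\nu(\mu)$. Each of the following has a law within $\delta$ of $P_\nu$ in total variation:*

1. *the output of Algorithm 1, for any $K\ge2N\log(H/\delta^2)$;*
2. *for the two sliced costs, the state of (5) started from $\pi^{\otimes N}$, at any time $t\ge C\lambda^{-1}e^{4/\lambda}\log(H/\delta^2)$.*

*If $P_\nu$ is $(\varepsilon,\delta)$-DP, each of these outputs is therefore $(\varepsilon,5\delta)$-DP.*

On a finite domain, Algorithm 1 attains Corollary 1 in time polynomial in $n$, $|\Omega|$, $\log(1/\delta)$ and the number of queries, whereas enumeration takes time $|\Omega|^N$. One resampling step can still take time exponential in the dimension of a record. If one-way functions exist, no private and accurate method runs in polynomial time for all kernels, by the hardness result of Ullman and Vadhan (2020) for two-way marginals.

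## 4 Conclusion

We have shown that the equilibrium of a particle flow protects the data as well as a Gaussian mechanism does, although its energy is not convex. For kernel costs the constants agree exactly. The reason is that a sum of independent bounded vectors is log-concave at resolution $\sqrt{\log N}$.

The guarantees have three limits. They concern one configuration released after a burn-in, and not the trajectory. They assume exact drifts or exact resampling. Finally, the burn-in that we prove for the diffusion is exponential in $1/\lambda$, unlike the one for resampling. We leave open the smallest smoothing level at which the cost (3) is private, and whether the logarithm in Proposition 1 can be removed at the price of a constant factor in (7).

### Broader Impact Statement

This work is theoretical. An implementation that stops early or approximates the dynamics must add its total variation error to the privacy accounting.

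## References

- J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. *NeurIPS*, 2022.
- R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
- N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.
- N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.
- A. Blum, K. Ligett and A. Roth. A learning theory approach to noninteractive database privacy. *J. ACM*, 2013.
- M. Boedihardjo, T. Strohmer and R. Vershynin. Private sampling: a noiseless approach for generating differentially private synthetic data. *SIAM J. Math. Data Sci.*, 2022.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
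- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- S. Chewi, A. Nitanda and M. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. Preprint, 2024.
- R. Ding, Y. He and Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196, 2026.
- R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*, 2022.
- J. Fröhlich and Y. M. Park. Correlation inequalities and the thermodynamic limit for classical and quantum continuous systems. *Commun. Math. Phys.*, 1978.
- J. Ginibre. General formulation of Griffiths' inequalities. *Commun. Math. Phys.*, 1970.
- S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.
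- A. Gu, E. Chien and K. Greenewald. Private continuous-time synthetic trajectory generation via mean-field Langevin dynamics. arXiv:2506.12203, 2025.
- R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.
- Y. Kondratiev, T. Kuna and N. Ohlerich. Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.*, 2013.
- A. Liutkus, U. Şimşekli, S. Majewski, A. Durmus and F.-R. Stöter. Sliced-Wasserstein flows: nonparametric generative modeling via optimal transport and diffusions. *ICML*, 2019.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. Preprint, 2025.
- A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
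- A. Rakotomamonjy and L. Ralaivola. Differentially private sliced Wasserstein distance. *ICML*, 2021.
- L. Rosenblatt, R. T. Witter and C. Musco. Differentially private synthetic data from sliced Chebyshev moments. arXiv:2610.42081, 2026.
- I. Sebag, M. S. Pydi, J.-Y. Franceschi, A. Rakotomamonjy, M. Gartrell, J. Atif and A. Allauzen. Differentially private gradient flow based on the sliced Wasserstein distance. *TMLR*, 2025. arXiv:2312.08227.
- R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
- J. Ullman and S. Vadhan. PCPs and the hardness of generating synthetic data. *J. Cryptology*, 2020.
- S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. Preprint, 2024.
- Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

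## Appendix A. Proof of Theorem 1

We use two classical facts (Brascamp and Lieb, 1976).

- **Prékopa–Leindler.** If $f,g,h\ge0$ are measurable on $\mathbb R^D$ and $h(\frac{\xi+\xi'}2)\ge\sqrt{f(\xi)g(\xi')}$ for all $\xi,\xi'$, then $\int h\ge\sqrt{\int f\int g}$.
- **Brascamp–Lieb.** A probability measure with a log-concave density relative to the standard Gaussian measure has covariance at most the identity.

**Lemma 1.** *Let $v_1,\dots,v_N$ be vectors in a Hilbert space with $\|v_i\|\le\eta$, where $0<\eta^2\le1/(100\log(2N))$. For $z\in\{\pm1\}^N$, put $V(z)=\sum_iz_iv_i$ and $p(z)\propto e^{-\|V(z)\|^2/2}$. Then, for all vectors $u$ and all $h\in\mathbb R^N$,*

$$\mathbb E_p\langle u,V\rangle^2\le\|u\|^2,\qquad\mathbb E_p\langle h,z\rangle^2\le(1+3\eta^2)\|h\|^2.$$

*Proof.* Assume $\|u\|=1$ and put $v_0=\eta u$. We work in the span of $v_0,\dots,v_N$, and write $\gamma$ for its standard Gaussian measure and for the density of that measure. Set $a=\pi/4$ and

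$$t_i=\langle v_i,\xi\rangle,\qquad\Pi(\xi)=\prod_{i=1}^N\cos t_i,\qquad \mathcal K=\{\xi:\ |t_i|\le a\text{ for }0\le i\le N\}.$$

Let $\mathbb E_z$ denote the uniform average over signs. Since $\Pi(\xi)=\mathbb E_ze^{\mathrm i\langle\xi,V(z)\rangle}$,

$$Z:=\mathbb E_ze^{-\|V\|^2/2}=\int\Pi\,\mathrm d\gamma.$$

Put $Z_0=\int_{\mathcal K}\Pi\,\mathrm d\gamma>0$.

*Step (1): covering the complement of $\mathcal K$.* Given $\xi\notin\mathcal K$, start from $w=0$. As long as some $i\in\{0,\dots,N\}$ has $|\langle v_i,\xi-w\rangle|>a$, add $\pm a\eta^{-2}v_i$ to $w$, with the sign of that inner product. Each update decreases $\|\xi-w\|^2$ by at least $a^2/\eta^2$. The procedure therefore stops after some number $k\ge1$ of updates, and $\xi$ belongs to the cell

$$A_{k,w}=(w+\mathcal K)\cap\{\xi:\ 2\langle\xi,w\rangle-\|w\|^2\ge ka^2/\eta^2\}.$$

For each $k$ there are at most $(2N+2)^k$ possible vectors $w$. Each has norm at most $ka/\eta$, so $|t_0|\le k+1$ on $A_{k,w}$.

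*Step (2): the weight of a cell.* Let $\xi,\xi'\in A_{k,w}$, and put $\bar\xi=(\xi+\xi')/2$ and $\zeta=(\xi-\xi')/2$. Since $\mathcal K$ is convex and symmetric, $\zeta\in\mathcal K$. Also $\|\bar\xi\|^2\ge2\langle\bar\xi,w\rangle-\|w\|^2\ge ka^2/\eta^2$, so

$$\sqrt{\gamma(\xi)\gamma(\xi')}=e^{-\|\bar\xi\|^2/2}\gamma(\zeta)\le e^{-ka^2/(2\eta^2)}\gamma(\zeta).$$

Next, use the identity $\cos t\cos t'=\cos^2\frac{t-t'}2-\sin^2\frac{t+t'}2$. When $|t-t'|/2\le\pi/4$, we have $\cos^2\frac{t-t'}2\ge\frac12$, and hence

$$\sqrt{|\cos t\cos t'|}\le\cos\tfrac{t-t'}2,\qquad1\le\sqrt2\cos\tfrac{t-t'}2.$$

For $I\subset\{1,\dots,N\}$ with $|I|\le2$, let $\Pi_I$ be the product $\Pi$ with the factors indexed by $I$ omitted. The function $f=|\Pi_I|\,\gamma\,\mathbf 1_{A_{k,w}}$ then satisfies

$$\sqrt{f(\xi)f(\xi')}\le2e^{-ka^2/(2\eta^2)}\,(\Pi\gamma\mathbf 1_{\mathcal K})\Big(\frac{\xi-\xi'}2\Big)\qquad\text{for all }\xi,\xi'.$$

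Prékopa–Leindler, applied to $f$ and $f(-\,\cdot)$, gives $\int f\le2e^{-ka^2/(2\eta^2)}Z_0$.

*Step (3): summing over cells.* We have $(k+1)^2(2N+2)^k\le(16N)^k$ and $a^2/2>0.3$. Therefore

$$\int_{\mathcal K^c}\max(1,t_0^2)\,|\Pi_I|\,\mathrm d\gamma\le2Z_0\sum_{k\ge1}\big(16Ne^{-0.3/\eta^2}\big)^k\le64Ne^{-0.3/\eta^2}Z_0\le\frac{\eta^2Z_0}{100N^2}.\tag{12}$$

The last inequality uses $e^{-0.1/\eta^2}\le\eta^2$ and $e^{-0.2/\eta^2}\le(2N)^{-20}$. In particular, $Z\ge0.99Z_0$.

*Step (4): the first inequality.* The identity $\int\langle u,\xi\rangle^2e^{\mathrm i\langle\xi,V\rangle}\mathrm d\gamma=(1-\langle u,V\rangle^2)e^{-\|V\|^2/2}$ gives

$$Z\big(1-\mathbb E_p\langle u,V\rangle^2\big)=\int\langle u,\xi\rangle^2\,\Pi\,\mathrm d\gamma.\tag{13}$$

By (12), the contribution of $\mathcal K^c$ is at least $-Z_0/(100N^2)$.

To bound the contribution of $\mathcal K$ from below, let $r=2N\eta+2\le4N$. Since $\langle u,V\rangle\le N\eta$,

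$$\int\cos(r\langle u,\xi\rangle)\,\Pi\,\mathrm d\gamma=\mathbb E_ze^{-\|V-ru\|^2/2}\le Ze^{rN\eta-r^2/2}\le e^{-2}Z.$$

Using $1-\cos t\le t^2/2$ and (12), we obtain

$$\frac{r^2}2\int_{\mathcal K}\langle u,\xi\rangle^2\,\Pi\,\mathrm d\gamma\ge\int_{\mathcal K}\big(1-\cos(r\langle u,\xi\rangle)\big)\Pi\,\mathrm d\gamma\ge(1-e^{-2})Z-0.02Z_0\ge\frac{Z_0}2.$$

So $\mathcal K$ contributes at least $Z_0/(16N^2)$, and (13) is positive.

*Step (5): the second inequality.* Averaging $z_iz_je^{\mathrm i\langle\xi,V\rangle}$ over the signs gives

$$Z\big(\mathbb E_p\langle h,z\rangle^2-\|h\|^2\big)=\int\Big(-\sum_{i\ne j}h_ih_j\sin t_i\sin t_j\,\Pi_{\{i,j\}}\Big)\mathrm d\gamma.$$

On $\mathcal K$, the integrand equals

$$\Pi\Big[\sum_ih_i^2\tan^2t_i-\Big(\sum_ih_i\tan t_i\Big)^2\Big]\le2\,\Pi\sum_ih_i^2t_i^2.$$

The function $\Pi\mathbf 1_{\mathcal K}$ is even and log-concave, so Brascamp–Lieb gives $\int_{\mathcal K}t_i^2\,\Pi\,\mathrm d\gamma\le\eta^2Z_0$. By (12) and $(\sum_i|h_i|)^2\le N\|h\|^2$, the region $\mathcal K^c$ contributes at most $0.01\eta^2Z_0\|h\|^2$. The total is at most $2.01\eta^2Z_0\|h\|^2\le3\eta^2Z\|h\|^2$. ∎

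**Duplication.** Let $P\propto e^{-E(x)}\prod_i\pi_i(\mathrm dx_i)$, with $E$ bounded. Draw $(a,b)\sim P\otimes P$. For $z\in\{\pm1\}^N$, define $x^z_i=a_i$ if $z_i=1$ and $x_i^z=b_i$ otherwise. Given $(a,b)$, draw $z$ from

$$\tilde p(z)\propto\exp\big(-E(x^z)-E(x^{-z})\big).\tag{14}$$

Then $(x^z,x^{-z})$ again has law $P\otimes P$. Indeed, the swaps $a_i\leftrightarrow b_i$ generate a finite group that preserves $\prod_i(\pi_i\otimes\pi_i)$, and (14) resamples within each orbit in proportion to the density.

Applying $\operatorname{Var}f=\frac12\mathbb E(f(x^z)-f(x^{-z}))^2$ to a sum gives

$$\operatorname{Var}_P\Big(\sum_ih_i(x_i)\Big)=\frac12\,\mathbb E_{a,b}\,\mathbb E_{\tilde p}\Big(\sum_iz_i\big(h_i(a_i)-h_i(b_i)\big)\Big)^2.\tag{15}$$

Thus (8) holds whenever $\mathbb E_{\tilde p}[zz^\top]\preceq\kappa I$ for all $(a,b)$.

*Proof of Proposition 1.* The sum $S(x^z)+S(x^{-z})$ does not depend on $z$. By the parallelogram law, $\tilde p$ is therefore the law $p$ of Lemma 1, with

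$$v_i=\frac{\psi_i(a_i)-\psi_i(b_i)}{\sqrt2\,s},\qquad\|v_i\|^2\le\frac{\Delta^2}{2s^2}\le\frac1{100\log(2N)}.$$

The second inequality of Lemma 1 gives (8). By (15) and the first inequality,

$$\operatorname{Var}_P\langle u,S\rangle=s^2\,\mathbb E_{a,b}\mathbb E_p\langle u,V\rangle^2\le s^2\|u\|^2.\qquad∎$$

*Proof of Theorem 1.* Let $q$ be the density of $\sum_iX_i+sG$. Then

$$\nabla^2\log q(y)=s^{-4}\operatorname{Cov}_P(S)-s^{-2}I,$$

where $P$ is (6) with $\pi_i$ the law of $X_i$ and $\psi_i$ the identity on its support. By (7), this matrix is negative semidefinite.

For the converse, let $J$ be a centered binomial variable with $N$ odd, so that $J\in\mathbb Z+\frac12$. Put $b_j=\mathbb P(J=j)/\mathbb P(J=\frac12)$. The ratios of consecutive binomial coefficients give $0\le1-b_j\le Cj^2/N$.

The density of $J+sG$ is even, and its second derivative at 0 has the sign of $\sum_jb_j(j^2-s^2)e^{-j^2/(2s^2)}$. For $s\ge1$, replacing every $b_j$ by 1 changes this sum by $O(s^5/N)$. By Poisson summation,

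$$\sum_{j\in\mathbb Z+1/2}(j^2-s^2)e^{-j^2/(2s^2)}=8\pi^2\sqrt{2\pi}\,s^5\sum_{k\ge1}(-1)^{k+1}k^2e^{-2\pi^2s^2k^2}.$$

For $s^2=(\log N)/(4\pi^2)$ and large $N$, the right side is at least $cs^5N^{-1/2}$. The density then has a strict local minimum at 0, so it is not log-concave. Gaussian convolution preserves log-concavity, so the same failure occurs for every smaller $s$. ∎

**Lemma 2.** *In the setting of Lemma 1, suppose that $\eta^2\le1/(200\log(2N))$. Then*

$$\mathbb E_pe^{\langle u,V\rangle}\le e^{\|u\|^2/2},\qquad\mathbb E_pe^{\langle h,z\rangle}\le e^{\|h\|^2},\qquad\mathbb E_p\exp\Big(\frac{\langle h,z\rangle^2}{8\|h\|^2}\Big)\le\sqrt2\quad(h\ne0).$$

*Proof.* Every tilt of $p$ by a linear function of $z$ has the form (6), with $\psi_i(z_i)=z_iv_i$, $y=0$, $s=1$ and $\Delta=2\eta$. By (7) and (8), the functions $t\mapsto\log\mathbb E_pe^{t\langle u,V\rangle}$ and $t\mapsto\log\mathbb E_pe^{t\langle h,z\rangle}$ have second derivatives at most $\|u\|^2$ and $2\|h\|^2$ respectively. Since $p$ is even, both vanish to first order at 0. This proves the first two bounds. For the third, apply the second to $Gh/(2\|h\|)$ and average over $G\sim\mathcal N(0,1)$. ∎

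## Appendix B. Proof of the Privacy Guarantee in Theorem 3

Let $\nu'$ be obtained from $\nu$ by replacing a record $y$ with $y'$. Write

$$F_{\nu,\theta}(\mu)=\tfrac12\mathcal W_2^2(\mu_\theta*\gamma_\sigma,\nu_\theta*\gamma_\sigma)\in[0,2],\qquad\chi_{\theta,t}(x)=\frac{\sigma\,\Phi(t-\langle\theta,x\rangle/\sigma)}{\varphi(t)e^{|t|}}.$$

Since $\varphi(t-v)\le\varphi(t)e^{|t|}$ for $|v|\le1$, any two points of the slab $\{x:|\langle\theta,x\rangle|\le\sigma\}$ satisfy

$$|\chi_{\theta,t}(x)-\chi_{\theta,t}(x')|\le|\langle\theta,x-x'\rangle|.\tag{16}$$

Let $\omega$ be the probability measure proportional to $e^{C_1|t|}\varphi(t)\,\mathrm dt$, where $C_1$ is a sufficiently large absolute constant. For a signed measure $m$ of total mass zero, define

$$\|m\|_{\theta,j}^j=\int\Big|\int\chi_{\theta,t}\,\mathrm dm\Big|^j\omega(\mathrm dt).$$

**Lemma 3.** *Let $\mu_r=\bar\mu+rm$ be a segment of probability measures, with $r$ in an interval containing 0. Suppose that these measures, $\nu$ and $\nu'$ are supported in the slab. Put $f(r)=F_{\nu,\theta}(\mu_r)$ and $g(r)=F_{\nu',\theta}(\mu_r)-f(r)$. Then $f''(0)$ is a quadratic form in $m$, $g'(0)$ is linear in $m$, and*

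$$0\le f''\le C\|m\|_{\theta,2}^2,\qquad0\le f^{(4)}\le C\sigma^{-2}\|m\|_{\theta,4}^4,$$

$$|g'(0)|\le\frac Cn|\langle\theta,y-y'\rangle|\sqrt{f''(0)},\qquad|g''|\le\frac Cn\|m\|_{\theta,2}^2.$$

*If $\bar\mu=\nu$, then $f(0)=f'(0)=0$.*

*Proof.* The statement is invariant under rescaling, so take $\sigma=1$. All projected measures are then supported in $[-1,1]$.

Let $U_r=U_0+rM$ be the distribution function of $(\mu_r)_\theta*\gamma_1$, so that $M(t)=\varphi(t)e^{|t|}\int\chi_{\theta,t}\,\mathrm dm$. Let $q$ and $Q$ be the density and the quantile function of $\nu_\theta*\gamma_1$. The quantile formula for $\mathcal W_2$ and Fubini's theorem give

$$f(r)=\int_{\mathbb R}\int_{Q^{-1}(t)}^{U_r(t)}\big(Q(u)-t\big)\,\mathrm du\,\mathrm dt.$$

Hence

$$f'=\int\big(Q(U_r)-t\big)M\,\mathrm dt,\qquad f^{(j)}=\int Q^{(j-1)}(U_r)\,M^j\,\mathrm dt\quad(2\le j\le4).$$

The bounds below justify differentiating under the integral. These formulas give the assertions on the dependence on $m$ and on the case $\bar\mu=\nu$.

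Every smoothed distribution function lies between $\Phi(t-1)$ and $\Phi(t+1)$. So $T=Q(U_r(t))$ satisfies $|T-t|\le2$. Write $\lesssim$ for an inequality up to a factor $Ce^{C|t|}$. Then $\varphi(t)\lesssim q(T)\lesssim\varphi(t)$.

Put $l=\log q$. Then $l'(T)+T$ and $l''(T)+1$ are the mean and the variance of a law on $[-1,1]$. Thus $|l'(T)|\le|T|+1$ and $-1\le l''\le0$. At the point $U_r(t)$,

$$Q'=\frac1{q(T)},\qquad Q''=-\frac{l'(T)}{q(T)^2},\qquad Q'''=\frac{2l'(T)^2-l''(T)}{q(T)^3}\ge0.$$

Hence $|Q^{(j-1)}|\lesssim\varphi(t)^{1-j}$, which proves the bounds on $f''$ and $f^{(4)}$.

Now let $q_\tau,Q_\tau,l_\tau,T_\tau$ be the same objects for $(1-\tau)\nu+\tau\nu'$. Let $B$ be the difference between the smoothed distribution functions of $\nu'_\theta$ and $\nu_\theta$, and put $e=|\langle\theta,y-y'\rangle|/n\le2/n$. Then $|B(T_\tau)|+|B'(T_\tau)|\lesssim e\,\varphi(t)$. Implicit differentiation gives

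$$|\partial_\tau Q_\tau|=\frac{|B(T_\tau)|}{q_\tau(T_\tau)}\lesssim e,\qquad|\partial_\tau Q'_\tau|=\frac{|(B'-Bl_\tau')(T_\tau)|}{q_\tau(T_\tau)^2}\lesssim\frac e{\varphi(t)}.$$

The second estimate bounds $g''=\int(Q_1'-Q_0')(U_r)M^2\,\mathrm dt$. Applying the first to $g'(0)=\int(Q_1-Q_0)(U_0)M\,\mathrm dt$, and then Cauchy–Schwarz, gives

$$|g'(0)|\le Ce\Big(\int\frac{M^2}{q(T)}\,\mathrm dt\Big)^{1/2}\Big(\int \exp(C|t|)\,q(T)\,\mathrm dt\Big)^{1/2}\le Ce\sqrt{f''(0)}.\qquad∎$$

**Good directions.** Fix two configurations $a,b\in\Omega^N$. Call $\theta$ *good* if its slab contains these $2N$ particles and the $n+1$ records of $\nu$ and $\nu'$. Let $\Theta$ be the set of good directions.

If $\sigma\ge1$, every direction is good. Otherwise, the standard cap bound $\mathbb P(|\theta_1|>\sigma)\le2e^{-d\sigma^2/2}$ and (9) show that $\Theta^c$ has measure at most $8Nn/(4dnN)^3$. In both cases,

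$$|\Theta^c|\le\frac1{8dnN^2},\qquad4\beta|\Theta^c|\le\frac1{\lambda dnN}.\tag{17}$$

For $z\in[-1,1]^N$, put

$$\bar\mu=\frac1{2N}\sum_i(\delta_{a_i}+\delta_{b_i}),\qquad m_z=\frac1{2N}\sum_iz_i(\delta_{a_i}-\delta_{b_i}).$$

For sign vectors, $\mu_{x^{\pm z}}=\bar\mu\pm m_z$. For good $\theta$, let $f_{\theta,z}$ and $g_{\theta,z}$ be the functions of Lemma 3 for the segment $\bar\mu+rm_z$, $r\in[-1,1]$.

By (16), for good $\theta$ we have $\int\chi_{\theta,t}\,\mathrm dm_z=\langle h,z\rangle$ for a vector $h$ satisfying

$$\|h\|^2\le H_\theta:=\frac1{4N^2}\sum_i\langle\theta,a_i-b_i\rangle^2\le\frac{\sigma^2}N,\qquad\text{and}\qquad\int H_\theta\,\mathrm d\theta\le\frac1{dN}.\tag{18}$$

The quadratic form $z\mapsto\beta\int_\Theta f''_{\theta,z}(0)\,\mathrm d\theta$ is nonnegative. Write it as $\frac12\|V(z)\|^2$ with $V(z)=\sum_iz_iv_i$, and let $p$ be the corresponding law in Lemma 1. Evaluating the form at a coordinate vector, Lemma 3 and (16) give

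$$\|v_i\|^2\le\frac{C\beta}{dN^2}=\frac C{\lambda dN}.$$

By (9), Lemmas 1 and 2 apply to $p$ when $C_0$ is large enough.

**Lemma 4.** *Let $\tilde p$ be the sign law (14) for $E(x)=\beta F_\nu(\mu_x)$. Then*

$$\tilde p\le e^{C/(\lambda dN)}\,p\le2p.$$

*Moreover, (8) holds for $P\propto e^{-E}\prod_i\pi_i$, for every choice of probability measures $\pi_i$ on $\Omega$.*

*Proof.* Expand $f_{\theta,z}(1)+f_{\theta,z}(-1)$ by Taylor's formula. The odd terms cancel, and $f_{\theta,z}(0)$ does not depend on $z$. So $\tilde p\propto e^{-R}p$, where by Lemma 3

$$0\le R(z)\le4\beta|\Theta^c|+C\beta\sigma^{-2}\int_\Theta\|m_z\|_{\theta,4}^4\,\mathrm d\theta.$$

Lemma 2 and (18) give $\mathbb E_p\|m_z\|_{\theta,4}^4\le CH_\theta^2\le C\sigma^2H_\theta/N$. With (17), this yields $\mathbb E_pR\le C/(\lambda dN)$. Since $R\ge0$, Jensen's inequality gives

$$\frac{\tilde p}{p}=\frac{e^{-R}}{\mathbb E_pe^{-R}}\le e^{\mathbb E_pR}.$$

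By Lemma 1 and (9), it follows that $\mathbb E_{\tilde p}[zz^\top]\preceq(1+C/(\lambda dN))I\preceq\kappa I$. Now (15) gives (8). ∎

*Proof of privacy.* Let $L=\log(\mathrm dP_\nu/\mathrm dP_{\nu'})$. Up to an additive constant, $L(x)=\beta(F_{\nu'}-F_\nu)(\mu_x)$. It suffices to show that $P_\nu(L>\varepsilon)\le\delta$.

*Step (1): decomposition.* Given $(a,b)$, write $L(x^z)-L(x^{-z})=L_1(z)+L_2(z)$, where

$$L_1(z)=2\beta\int_\Theta g'_{\theta,z}(0)\,\mathrm d\theta.$$

The function $L_1$ is linear. By Lemma 3 and Cauchy–Schwarz,

$$|L_1(z)|\le\frac{C\sqrt\beta}{n\sqrt d}\|V(z)\|.$$

This holds on $[-1,1]^N$, and therefore on $\mathbb R^N$ by homogeneity. Hence $L_1=\langle u,V\rangle$ for a vector $u$ with

$$\|u\|^2\le\rho_0:=\frac{CN}{\lambda dn^2}.$$

For the remainder, Lemma 3 and (17) give

$$|L_2(z)|\le\frac1{\lambda dn}+\frac{CN}{\lambda n}\int_\Theta\|m_z\|_{\theta,2}^2\,\mathrm d\theta.$$

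*Step (2): exponential moments.* By (18), the measure $(dN)H_\theta\,\mathrm d\theta\,\omega(\mathrm dt)$ on $\Theta\times\mathbb R$ has mass at most 1. Jensen's inequality for this measure and the last bound of Lemma 2 give

$$\mathbb E_p\exp\Big(\frac{dN}8\int_\Theta\|m_z\|_{\theta,2}^2\,\mathrm d\theta\Big)\le\sqrt2.$$

Thus $\mathbb E_pe^{2tL_2}\le2$ for $|t|\le c\lambda dn$. For such $t$, Lemma 4, Cauchy–Schwarz and Lemma 2 give

$$\mathbb E_{\tilde p}\,e^{t(L_1+L_2)}\le2\sqrt2\,e^{t^2\rho_0}.$$

Average over $(a,b)\sim P_\nu\otimes P_\nu$. Then $x^z$ and $x^{-z}$ are independent samples of $P_\nu$. Applying Jensen's inequality to the second one yields

$$\Lambda(t):=\log\mathbb E_{P_\nu}e^{t(L-\mathbb EL)}\le2+t^2\rho_0\qquad(|t|\le c\lambda dn).$$

*Step (3): conclusion.* Since $\mathbb E_{P_\nu}e^{-L}=1$, we have $\mathbb EL=\Lambda(-1)$. By convexity, $t\,\mathbb EL\le\Lambda(-t)$ for $t\ge1$. Markov's inequality now gives, for $1\le t\le c\lambda dn$,

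$$P_\nu(L>\varepsilon)\le e^{-t\varepsilon+\Lambda(-t)+\Lambda(t)}\le e^{-t\varepsilon+4+2t^2\rho_0}.$$

Take $t=(8+2\log(1/\delta))/\varepsilon$. The two bounds on $N$ in (9) together imply $\lambda dn\varepsilon\ge C_0\log(2/\delta)$, so this value is admissible for large $C_0$. The upper bound on $N$ gives $t\rho_0\le\varepsilon/4$. The probability is therefore at most $e^{-t\varepsilon/2+4}=\delta$. ∎

## Appendix C. Proofs of the Accuracy Bounds and of Proposition 2

The law $P_\nu$ minimizes $\mathbb E_{P'}F_\nu(\mu_x)+\beta^{-1}\mathrm{KL}(P'\|\pi^{\otimes N})$ over all laws $P'$. Hence, for every $P'$,

$$\mathbb E_{P_\nu}F_\nu(\mu_x)\le\mathbb E_{P'}F_\nu(\mu_x)+\frac\lambda N\,\mathrm{KL}(P'\|\pi^{\otimes N}).\tag{19}$$

On the ball, let $P'$ be the law of $x_i=(1-\frac1N)Y_i+\frac1NU_i$, where the $Y_i\sim\nu$ and $U_i\sim\pi$ are independent. Then $\|x_i-Y_i\|\le2/N$. Each $x_i$ has density at most $N^d$ relative to $\pi$, so the last term of (19) is at most $\lambda d\log N$.

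*Proof of (10).* We have $\mathcal G_\sigma\mathcal{SW}_2(\mu_x,\mu_Y)\le2/N$. If the slab of $\theta$ contains all the records, Lemma 3 on the segment from $\nu$ to $\mu_Y$, together with (16), gives

$$\mathbb EF_{\nu,\theta}(\mu_Y)\le C\,\mathbb E\|\mu_Y-\nu\|_{\theta,2}^2\le C/N.$$

As in (17), the other directions contribute at most $1/N$. By the triangle inequality, $\mathbb E_{P'}F_\nu(\mu_x)\le C/N$, and (19) gives (10). ∎

*Proof of Corollary 1.* Theorem 2 gives $\rho\le\varepsilon^2/(100\ell)$, which implies $(\varepsilon,\delta)$-DP.

For the second bound, apply (19) with $P'=\nu^{\otimes N}$. Then $\mathbb E_{P'}\|\psi(\mu_x)-\psi(\nu)\|^2\le\Delta^2/N$ and $\mathrm{KL}(\nu\|\pi)\le\log|\Omega|$.

For the first bound, use the law $P'$ constructed above. We have $\|\psi(\mu_x)-\psi(\mu_Y)\|^2\le\Delta^2/N$ and $\mathbb E\|\psi(\mu_Y)-\psi(\nu)\|^2\le\Delta^2/N$. So (19) gives

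$$\mathbb E_{P_\nu}\|\psi(\mu_x)-\psi(\nu)\|^2\le\frac{4\Delta^2}N+2\lambda d\log N\le\frac{C\sqrt d\,\ell^2}N.$$

On the line, $\mathcal W_1$ is the $L^1$ distance between distribution functions. Split this integral at $|t|=r:=\sqrt{2\ell/d}$. Cauchy–Schwarz on the inner part and the cap bound on the outer part give

$$\mathcal{SW}_1(\mu_x,\nu)\le\sqrt{2r}\,\|\psi(\mu_x)-\psi(\nu)\|+4e^{-dr^2/2}.$$

Taking expectations yields $C\ell^{5/4}/\sqrt N$, and $N\ge n\varepsilon/2$. ∎

*Proof of Proposition 2.* Take $\nu=\delta_0$ and $\nu'=(1-\frac1n)\delta_0+\frac1n\delta_{e_1}$. Under $P_\nu$ the particles are independent, with density proportional to $e^{-\|x\|^2/(2\lambda d)}$ on $\Omega$. Since $\lambda\log N\to0$, the event $A=\{\max_i\|x_i\|\le\varepsilon/(4d)\}$ satisfies $P_\nu(A)\to1$.

Since $N\le n$, the monotone coupling in each slice matches the whole isolated record with an extreme particle. Hence $\mathrm dP_{\nu'}/\mathrm dP_\nu\propto e^{U}$, where

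$$U(x)=\frac N{\lambda n}\int\max_i\big(\theta_1\langle\theta,x_i\rangle\big)\,\mathrm d\theta\ \ge\ \frac N{\lambda nd}\langle e_1,x_1\rangle.$$

Laplace's method near $x_1=\varepsilon e_1$ gives $\lambda\log\mathbb E_{P_\nu}e^U\ge\varepsilon^2/(2d)-o(1)$. On $A$ we have $\lambda U\le\varepsilon^2/(4d)$. Therefore $P_{\nu'}(A)\to0$. ∎

## Appendix D. Proof of Theorem 4

By Proposition 1 or Lemma 4, inequality (8) holds for $P\propto e^{-\beta F_\nu(\mu_x)}\prod_i\pi_i$, for every choice of the $\pi_i$. This class of laws is closed under multiplication by bounded positive functions of single particles. It is also closed under conditioning on particles, which replaces some $\pi_i$ by Dirac masses. The first two steps below follow the entropic independence argument of Anari et al. (2022).

*Step (1): marginals.* Let $P$ belong to the class and let $\log(\mathrm dP'/\mathrm dP)$ be bounded. Let $g_i=\mathrm dP_i'/\mathrm dP_i$ be the ratio of the $i$-th marginals. For $t\in[0,1]$, set

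$$\Gamma(t)=\log\mathbb E_P\prod_i\big(1+t(g_i(x_i)-1)\big)^{1/\kappa},\qquad h_i=\frac{g_i-1}{1+t(g_i-1)}.$$

Let $\mathbb E_t$ and $\operatorname{Var}_t$ refer to $P$ tilted by this product. By (8),

$$\Gamma''(t)=\kappa^{-2}\operatorname{Var}_t\Big(\sum_ih_i\Big)-\kappa^{-1}\sum_i\mathbb E_th_i^2\le0.$$

Also $\Gamma(0)=\Gamma'(0)=0$, so $\Gamma(1)\le0$. Apply the inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^f$ to $f=\kappa^{-1}\sum_i\log g_i$. This gives

$$\sum_i\mathrm{KL}(P'_i\|P_i)\le\kappa\,\mathrm{KL}(P'\|P).$$

*Step (2): induction.* Let $A_k$ be the best constant in (11) over the laws of the class in which at most $k$ of the $\pi_i$ are not Dirac masses. Then $A_1\le1$. With $k\ge2$ such free particles, the chain rule and Step (1) give

$$(k-\kappa)\,\mathrm{KL}(P'\|P)\le\sum_{i\text{ free}}\mathbb E_{P'}\,\mathrm{KL}\big(P'(\cdot\mid x_i)\,\|\,P(\cdot\mid x_i)\big).$$

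Apply the inequality with constant $A_{k-1}$ to each term on the right. Each single-particle conditional entropy appears $k-1$ times, so $A_k\le\frac{k-1}{k-\kappa}A_{k-1}$. Therefore

$$A_N\le\prod_{j=1}^{N-1}\Big(1-\frac{\kappa-1}j\Big)^{-1}\le e^{2(\kappa-1)(1+\log N)}\le2.$$

This proves (11).

*Step (3): resampling.* The initial law satisfies $\mathrm{KL}(\pi^{\otimes N}\|P_\nu)\le H$. Its log-density relative to $P_\nu$ is bounded, and both dynamics preserve this property.

Resampling particle $i$ decreases the relative entropy by exactly the $i$-th term of the sum in (11). By convexity of relative entropy, one step of Algorithm 1 multiplies it by at most $1-1/(2N)$. After $K\ge2N\log(H/\delta^2)$ steps it is at most $\delta^2$.

*Step (4): diffusion.* For both sliced costs, $\beta F_\nu(\mu_x)$ varies by at most $4/\lambda$ when one particle moves. For (3) this follows from the bound on the drift in Section 2.2. For the Cramér cost, $F_\nu$ changes by at most $\Delta^2/N\le2/N$.

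The uniform law on the unit ball satisfies the log-Sobolev inequality $\mathrm{KL}\le C\,\mathcal I$, where $\mathcal I$ is the relative Fisher information. A perturbation of the log-density with oscillation $o$ multiplies this constant by at most $e^o$ (Holley and Stroock, 1987). Each single-particle conditional law thus satisfies the inequality with constant $Ce^{4/\lambda}$. By (11), so does $P_\nu$, with twice that constant.

Along (5), the relative entropy has derivative $-\lambda\mathcal I$. It is therefore at most $\delta^2$ after the stated time.

*Step (5): privacy.* In both cases, Pinsker's inequality bounds the total variation distance to $P_\nu$ by $\delta$, for every dataset. If $P_\nu$ is $(\varepsilon,\delta)$-DP, the output is $(\varepsilon,(2+e^\varepsilon)\delta)$-DP, and $2+e^\varepsilon\le5$. ∎
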